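\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sdim}{sdim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{The Number of Affine Pieces Needed for Unique Sparse Recovery from Column-Symmetric Random Measurements, with Applications to the Gaussian Phase Transition}
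\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many affine pieces a convex piecewise affine function needs if minimizing it is to recover each vector in $\R^N$ with $s$ nonzero entries from $m<N$ random measurements. The function is fixed before the matrix is drawn, and the law of the matrix is invariant under signed column permutations. The $\ell_1$-norm has $2^{N-s}$ active pieces at each such vector. We show that the least possible number is the exponential of the entropy of an $\ell_1$ dual certificate, up to a factor polynomial in $N$ and a factor $8$ in the failure probability. Consequently, when $m=o(N)$, a vanishing failure probability requires $\exp((\frac12-o(1))sN/m)$ active pieces. The constant $\frac12$ is attained for Gaussian matrices when $s\ln(eN/s)\ll m\ll\min(N,sN/\ln N)$. For Gaussian matrices with $s$ and $m$ proportional to $N$, we obtain the exact optimal phase transition under every exponential budget of pieces. In particular, an exponentially small fraction of the facets of the $\ell_1$-ball retains the weak Donoho--Tanner threshold, and we determine the best exponent.
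\end{abstract}

%-------------------------------------------------------------
\section{Introduction}

Basis pursuit recovers a sparse vector by minimizing the $\ell_1$-norm over all vectors consistent with the measurements. Whether a given vector is the unique minimizer is decided by a rank condition and a dual certificate \cite{FoucartRauhut, Fuchs, ZhangYinCheng}. For Gaussian matrices, the number of measurements at which such a certificate appears is known precisely; it is the weak Donoho--Tanner threshold \cite{ALMT, DonohoTanner}.

Dual certificate conditions extend to polyhedral regularizers \cite{Gilbert, VPF}. Mousavi and Shen \cite{MousaviShen} derive them for an arbitrary convex piecewise affine (PA) function from its max-formulation
\begin{equation} \label{eqn:max}
  g(x) \, = \, \max_{i=1,\ldots,\ell}\big(p_i^Tx+\gamma_i\big),
\end{equation}
and they test them by a linear program with one variable for each piece that is active at the given vector. They point out in \cite[Remark 6.1]{MousaviShen} that this test is expensive for the $\ell_1$-norm, which has $2^{N-s}$ active pieces at a vector in $\R^N$ with $s$ nonzero entries, and they avoid the cost by using the special structure of that norm. This leaves open whether the exponential size is caused by the $\ell_1$-norm or by sparse recovery itself. A dimension count only shows that a unique minimizer under $m<N$ equations has at least $N-m+1$ active pieces. Some other convex PA function might therefore recover sparse vectors equally well with a short max-formulation.

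We answer this question for functions that are fixed before the measurement matrix is drawn, and for random matrices whose law is invariant under signed column permutations. We attach to basis pursuit a number $H$, the least relative entropy of a dual certificate. Every convex PA function that recovers each vector with $s$ nonzero entries with high probability has about $e^H$ active pieces or more at one of them, and a random subset of the pieces of the $\ell_1$-norm attains this number. Here ``about'' allows a factor polynomial in $N$ and a factor $8$ in the failure probability (cf.\ Corollary~\ref{coro:quantile}). The lower bound assumes no symmetry, homogeneity or separability of the function. It implies that a function with at most $a$ active pieces and failure probability at most $\eta<1/8$ at each such vector needs
\begin{equation} \label{eqn:tradeoff}
   m \, \ge \, \frac{(1-8\eta)\, sN}{s+2\ln(4a)}
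\end{equation}
measurements. For Gaussian matrices, (\ref{eqn:tradeoff}) is asymptotically exact when $s\ln(eN/s)\ll m\ll \min(N,sN/\ln N)$. When $s$ and $m$ are proportional to $N$, we find the exact Gaussian threshold as a function of the exponential growth rate of the number of pieces.

The paper proceeds as follows. Section~\ref{sect:prelim} defines the certificate entropy and collects the tools. Section~\ref{sect:general} proves the lower bound, gives the matching construction, and compares both with earlier work. Section~\ref{sect:Gaussian} evaluates the bounds for Gaussian matrices. Section~\ref{sect:designed} shows that far fewer pieces can suffice if the function and the matrix are designed together, and Section~\ref{sect:conclusion} concludes.

{\it Notation}.
Throughout, $1\le s<N$ and $n:=N-s$. We write $\Sigma_s$ for the set of vectors in $\R^N$ with {\em exactly} $s$ nonzero entries. For an index set $\Scal$ with complement $\Scal^c$, the subvector $x_\Scal$ and the column submatrix $A_{\bullet\Scal}$ have their usual meaning. The null space and range of $A$ are $\ker A$ and $\ran A$, and $\|A\|_2$ is its spectral norm. The entrywise product of vectors is $u\circ v$, and $t_+:=\max(t,0)$. The symbol $\eps$ denotes a vector of independent uniform signs.

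%-------------------------------------------------------------
\section{Preliminary: Active Pieces and the Entropy of Dual Certificates} \label{sect:prelim}

Let $g:\R^N\to\R$ be a convex PA function. Denote by $\ell(g)$ the least $\ell$ for which (\ref{eqn:max}) holds, and by $\Vcal(x)$ the vertex set of the polytope $\partial g(x)$. In any max-formulation, each element of $\Vcal(x)$ is the gradient of a piece that is active at $x$. These elements are the rows of the matrix $W$ in \cite[Section 3]{MousaviShen}. Define
\[
   a_s(g) \, := \, \max_{x\in\Sigma_s}|\Vcal(x)| \, \le \, \ell(g).
\]
For $A\in\R^{m\times N}$, we say that $(g,A)$ {\em recovers} $x$ if $x$ is the unique minimizer of $g$ on $x+\ker A$, and that $(g,A)$ {\em fails at} $x$ otherwise. For all small $v$ we have
\begin{equation} \label{eqn:local}
   g(x+v) \, = \, g(x)+\max_{p\in\Vcal(x)}p^Tv.
\end{equation}
Hence, as in the proof of \cite[Theorem 3.1]{MousaviShen},
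\begin{equation} \label{eqn:unique}
   (g,A)\mbox{ recovers }x \quad\Longleftrightarrow\quad \max_{p\in\Vcal(x)}p^Tv>0 \ \mbox{ for all } \ 0\ne v\in\ker A.
\end{equation}

The relative entropy of a random sign with mean $t\in[-1,1]$ with respect to a uniform sign is
\[
  \phi(t) \, := \, \frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t) \, = \, \sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.
\]
The function $\phi$ is even, continuous and convex, with $\phi(0)=0$ and $\phi(1)=\ln2$. The series gives
\begin{equation} \label{eqn:phi}
   t^2/2 \, \le \, \phi(t) \, \le \, (1+t^2)\,t^2/2.
\end{equation}
Let $\Phi(q):=\sum_j\phi(q_j)$. For $R>0$, define a convex body and its support function by
\[
  \Bcal_R \, := \, \{q\in[-1,1]^n \mid \Phi(q)\le R\}, \qquad h_R(v) \, := \, \max_{q\in\Bcal_R}q^Tv .
\]
Note that $\inter\Bcal_R=\{q \mid \|q\|_\infty<1,\ \Phi(q)<R\}$.

For $x\in\Sigma_s$ with support $\Scal$, we define the {\em certificate entropy}
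\[
  H(A,x) \, := \, \inf\Big\{\Phi\big(A_{\bullet\Scal^c}^Tu\big) \ \Big| \ A_{\bullet\Scal}^Tu=\sgn(x_\Scal), \ \ \|A_{\bullet\Scal^c}^Tu\|_\infty<1\Big\}
\]
if $A_{\bullet\Scal}$ has full column rank, and $H(A,x):=+\infty$ otherwise. By \cite{ZhangYinCheng} or \cite[Corollary 4.3]{MousaviShen}, $H(A,x)$ is finite exactly when basis pursuit recovers $x$. To describe its value in primal terms, let
\[
  \Kcal_R(A,\Scal) \, := \, \big\{z\in\R^{s} \mid z^Tv_\Scal+h_R(v_{\Scal^c})>0 \ \mbox{ for all } \ 0\ne v\in\ker A\big\}.
\]
This set is convex and symmetric about the origin, and it may be empty.

\begin{lemma} \label{lem:duality}
We have $z\in\Kcal_R(A,\Scal)$ if and only if $A_{\bullet\Scal}$ has full column rank and some $u\in\R^m$ satisfies $A_{\bullet\Scal}^Tu=z$ and $A_{\bullet\Scal^c}^Tu\in\inter\Bcal_R$. In particular, $H(A,x)<R$ if and only if $\sgn(x_\Scal)\in\Kcal_R(A,\Scal)$.
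\end{lemma}

\begin{proof}
``If''. Let $0\ne v\in\ker A$. The rank condition gives $v_{\Scal^c}\ne0$, so $h_R(v_{\Scal^c})>u^TA_{\bullet\Scal^c}v_{\Scal^c}=-z^Tv_\Scal$.

``Only if''. If a nonzero $v\in\ker A$ were supported on $\Scal$, then $v$ or $-v$ would violate the defining inequality. This gives the rank condition. If no such $u$ exists, the relatively open convex set $\{z\}\times\inter\Bcal_R$ misses the subspace $\ran A^T$. By \cite[Theorem 11.2]{Rockafellar}, it lies strictly on one side of a hyperplane containing $\ran A^T$. Thus some $0\ne v\in\ker A$ has $z^Tv_\Scal+q^Tv_{\Scal^c}<0$ for all $q\in\inter\Bcal_R$. Taking the supremum over $q$ shows that $z\notin\Kcal_R(A,\Scal)$.
\end{proof}

The next lemma is Chernoff's bound together with a converse that loses a polynomial factor. Estimates of this kind are classical (cf.\ Section~\ref{subsect:comparison}). We include a proof because we need them uniformly in $v$ and $R$. The entropy argument for (i) is the one used in \cite{IMR}.

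\begin{lemma} \label{lem:Chernoff}
Let $v\in\R^n$ and $R>0$. The following hold:
\begin{itemize}
  \item[(i)] $\PP\big((\eps\circ b)^Tv>h_R(v)\big)\le e^{-R}$ for every $b\in[-1,1]^n$;
  \item[(ii)] $\PP\big(\eps^Tv\ge h_R(v)\big)\ge e^{-R}/(1200\,n^5)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $T\subseteq\{\pm1\}^n$ be the event, suppose $|T|>2^ne^{-R}$, and let $\bar q$ be the average of its elements. Subadditivity of Shannon entropy gives $\ln|T|\le\sum_j(\ln2-\phi(\bar q_j))$, so $\Phi(\bar q)<R$. Hence $\bar q\circ b\in\Bcal_R$. But averaging over $T$ gives $(\bar q\circ b)^Tv>h_R(v)$, a contradiction.

(ii) The case $v=0$ is trivial. After changing signs and deleting zero entries, we may assume that all $v_j>0$. If $R\ge n\ln2$, the probability is $2^{-n}\ge e^{-R}$. Otherwise choose $\lambda>0$ such that $\theta:=\lambda v$ and $q_j:=\tanh\theta_j$ satisfy $\Phi(q)=R$. Since $\nabla\Phi(q)=\theta$ and $\Phi$ is convex, $h_R(v)=q^Tv$. Let
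\[
  J:=\{j \mid q_j\le1-1/n\}, \qquad X:=\sum_{j\in J}X_j, \qquad X_j:=\theta_j(\eps_j-q_j).
\]
The event in (ii) occurs whenever $X\ge0$ and $\eps_j=1$ for all $j\notin J$. For $j\notin J$, the number $\ln2-\phi(q_j)$ is at most the binary entropy of $1/(2n)$, which is at most $\ln(2en)/(2n)$. Therefore
\[
   \PP(\eps_j=1 \mbox{ for all } j\notin J) \, \ge \, (2en)^{-1/2}e^{-\Phi(q_{J^c})}.
\]
As $512\sqrt{2e}<1200$, by independence it suffices to show, for nonempty $J$, that
\begin{equation} \label{eqn:window}
   \PP(X\ge0) \, \ge \, e^{-\Phi(q_J)}/(512\,n^4).
\end{equation}

Let $\mu$ be the product measure on $\{\pm1\}^J$ with means $q_j$. Its density with respect to the uniform measure is $e^{X+\Phi(q_J)}$. Under $\mu$, each $X_j$ is centered, $|X_j|\le2\theta_j$, and $\EE_\mu X_j^2=\theta_j^2(1-q_j^2)\ge\theta_j^2/n$. Hence $\EE_\mu X_j^4\le4n(\EE_\mu X_j^2)^2$, and expanding the fourth power gives $\EE_\mu X^4\le4n(\EE_\mu X^2)^2$. The H\"older and Cauchy--Schwarz inequalities yield
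\[
  \frac{\EE_\mu X^2}{4n} \, \le \, \frac{(\EE_\mu X^2)^3}{\EE_\mu X^4} \, \le \, (\EE_\mu|X|)^2 \, = \, 4(\EE_\mu X_+)^2 \, \le \, 4\,\mu(X>0)\,\EE_\mu X^2 .
\]
Thus $\mu(X>0)\ge1/(16n)$, and likewise $\mu(X<0)\ge1/(16n)$.

Now draw two independent samples from $\mu$, and turn the first into the second one coordinate at a time, in a fixed order. Each intermediate vector has law $\mu$, and each step changes $X$ by at most $2\theta_j\le\ln(2n)$. With probability at least $(16n)^{-2}$, the value of $X$ starts negative and ends positive. In that case one of the at most $n$ steps lands in $[0,\ln(2n)]$. Hence $\mu(0\le X\le\ln(2n))\ge1/(256n^3)$. On this event the density of $\mu$ is at most $2n\,e^{\Phi(q_J)}$, which proves (\ref{eqn:window}).
\end{proof}

%-------------------------------------------------------------
\section{Number of Active Pieces under Column-Symmetric Measurements} \label{sect:general}

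We call a random matrix $A\in\R^{m\times N}$ {\em column-symmetric} if $AQ$ has the same law as $A$ for every signed permutation matrix $Q$. Examples are matrices with independent, identically and symmetrically distributed columns, such as Gaussian and random sign matrices. Any fixed matrix also becomes column-symmetric once its columns are randomly signed and permuted. For a column-symmetric $A$, the law of $H(A,x)$ is the same for all $x\in\Sigma_s$, and we let $H_s$ be a random variable with this law. In this section and the next, $g$ is deterministic. It may depend on $s$ and on the law of $A$.

\subsection{Lower Bound for General Convex PA Functions}

The subdifferential of the $\ell_1$-norm at a sparse vector is a face of a cube. The following lemma finds, for an arbitrary convex PA function, many sparse vectors at which the subdifferential is confined in a similar way.

\begin{lemma} \label{lem:tree}
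Let $g$ be a convex PA function and $\mathcal U$ an open neighborhood of the origin. Suppose $|\Vcal(x)|\ge2$ for all $x\in\Sigma_s\cap\mathcal U$. Then there are $2^s$ vectors $x\in\Sigma_s\cap\mathcal U$ whose sets $\Vcal(x)$ are pairwise disjoint. For each of them, with support $\Scal$, there exist $w>0$, $z\in\R^s$ and $c\in\R^n$ such that
\begin{equation} \label{eqn:box}
   p_\Scal=wz \quad\mbox{and}\quad \|p_{\Scal^c}-c\|_\infty\le w \qquad \mbox{for all } \ p\in\Vcal(x).
\end{equation}
Moreover, the following hold:
\begin{itemize}
  \item[(i)] at least one of these vectors has $|z_j|\ge1$ for all $j$;
  \item[(ii)] at least $2^s/(s+1)$ of them have $\|z\|_1\ge s-1$.
\end{itemize}
\end{lemma}

\begin{proof}
We build a binary tree of depth $s$ with root $x=0$. A node at depth $k$ is a vector $x\in\mathcal U$ with exactly $k$ nonzero entries, such that all elements of $\Vcal(x)$ agree on the support of $x$. At every node we have $|\Vcal(x)|\ge2$. Otherwise $g$ would be affine near $x$, and every neighborhood of $x$ meets $\Sigma_s\cap\mathcal U$.

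Let $x$ be a node at depth $k-1<s$. Choose an index $j_k$ for which the spread of $p_{j_k}$ over $p\in\Vcal(x)$ is largest, and write the extreme values of $p_{j_k}$ as $b_k\pm w_k$. Then $w_k>0$, so $j_k$ is outside the support of $x$. The children of $x$ are $x+\omega_kt\,e_{j_k}$ with $\omega_k=\pm1$, where $e_{j_k}$ is a coordinate vector and $t>0$ is small. By (\ref{eqn:local}),
\[
   \Vcal(x+\omega_kt\,e_{j_k}) \, = \, \{p\in\Vcal(x) \mid p_{j_k}=b_k+\omega_kw_k\}.
\]
The two children are thus nodes with disjoint vertex sets, and the $2^s$ leaves have pairwise disjoint vertex sets.

At a leaf, let $2w>0$ be the largest spread of a coordinate over $\Vcal(x)$, and let $c$ collect the midpoints of the coordinates in $\Scal^c$. Then (\ref{eqn:box}) holds with $z_{j_k}=(b_k+\omega_kw_k)/w$. The vertex sets shrink along the path to the leaf, so $w\le w_k$ for all $k$. Let $\alpha_k$ be the point of $[-1,1]$ nearest to $b_k/w_k$. Then
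\[
   |z_{j_k}| \, \ge \, |1+\omega_kb_k/w_k| \, \ge \, 1+\omega_k\alpha_k .
\]
Note that $\alpha_k$ depends only on $\omega_1,\ldots,\omega_{k-1}$. Choosing each $\omega_k$ so that $\omega_k\alpha_k\ge0$ proves (i). For a uniformly random leaf, the sum $Y:=\sum_k(1+\omega_k\alpha_k)$ has mean $s$ and is at most $2s$. Hence $s\le(s-1)+(s+1)\PP(Y\ge s-1)$, which proves (ii).
\end{proof}

The next lemma shows that under random signs, a set of few points in a cube is hardly more useful than the body $\Bcal_R$.

\begin{lemma} \label{lem:flip}
Let $A$ be column-symmetric, let $x\in\Sigma_s$ satisfy (\ref{eqn:box}), and let $R\ge\ln(4|\Vcal(x)|)$. Then
\[
  \PP\big((g,A)\mbox{ fails at }x\big) \, \ge \, \tfrac14\,\PP\big(z\notin\Kcal_R(A,\Scal)\big).
\]
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix with ones on $\Scal$ and signs $\eps$ on $\Scal^c$, independent of $A$. Condition on a matrix $A$ with $z\notin\Kcal_R(A,\Scal)$, and take $0\ne v\in\ker A$ with $z^Tv_\Scal+h_R(v_{\Scal^c})\le0$. Then $0\ne Dv\in\ker(AD)$. For $p\in\Vcal(x)$, put $b^p:=(p_{\Scal^c}-c)/w\in[-1,1]^n$, so that
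\[
   p^TDv \, = \, (\eps\circ c)^Tv_{\Scal^c}+w\big(z^Tv_\Scal+(\eps\circ b^p)^Tv_{\Scal^c}\big).
\]
The first term is nonpositive with probability at least $1/2$. By Lemma~\ref{lem:Chernoff}(i), the second term is nonpositive for all $p\in\Vcal(x)$, except with probability at most $|\Vcal(x)|e^{-R}\le1/4$. In view of (\ref{eqn:unique}), $(g,AD)$ fails at $x$ with conditional probability at least $1/4$. Since $AD$ has the law of $A$, the lemma follows.
\end{proof}

\begin{theorem} \label{thm:lower}
For every convex PA function $g:\R^N\to\R$, there is $x\in\Sigma_s$, which can be taken arbitrarily close to the origin, such that every column-symmetric $A\in\R^{m\times N}$ with $m<N$ satisfies
\[
   \PP\big((g,A)\mbox{ fails at }x\big) \, \ge \, \tfrac18\,\PP\big(H_s\ge\ln(4|\Vcal(x)|)\big).
\]
\end{theorem}

\begin{proof}
Fix an open neighborhood $\mathcal U$ of the origin. If $|\Vcal(x)|=1$ for some $x\in\Sigma_s\cap\mathcal U$, then $(g,A)$ always fails at $x$, by (\ref{eqn:unique}) and $m<N$. Otherwise take $x$ from Lemma~\ref{lem:tree}(i), and put $R:=\ln(4|\Vcal(x)|)$ and $\sigma:=\sgn(z)$. By Lemmas~\ref{lem:duality} and \ref{lem:flip}, it suffices to show that
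\[
  \PP\big(\sigma\notin\Kcal_R(A,\Scal)\big) \, \le \, 2\,\PP\big(z\notin\Kcal_R(A,\Scal)\big).
\]
Multiplying the columns indexed by $\Scal$ by signs $\eps$ preserves the law of $A$ and replaces $\Kcal_R(A,\Scal)$ by $\eps\circ\Kcal_R(A,\Scal)$. It is therefore enough to prove that every fixed convex set $\Kcal\subseteq\R^s$ satisfies
\begin{equation} \label{eqn:contraction}
   \PP(\eps\circ\sigma\notin\Kcal) \, \le \, 2\,\PP(\eps\circ z\notin\Kcal).
\end{equation}

This is Kahane's contraction principle \cite[Theorem 4.4]{LedouxTalagrand}, whose short proof we recall. Order the coordinates so that the numbers $\lambda_k:=1/|z_k|\le1$ are nonincreasing, and put $\lambda_0:=1$ and $\lambda_{s+1}:=0$. Let $z^{(k)}$ agree with $z$ in the first $k$ entries and vanish elsewhere. Then $\sigma=\sum_{k=0}^s(\lambda_k-\lambda_{k+1})z^{(k)}$ is a convex combination. Hence the event on the left of (\ref{eqn:contraction}) is contained in the set $T$ of all $\eps$ with $\eps\circ z^{(k)}\notin\Kcal$ for some $k$. For $\eps\in T$, take the least such $k$, and let $\eps'$ be obtained by reversing the signs after position $k$. The map $\eps\mapsto\eps'$ is an involution of $T$. Since $\eps\circ z^{(k)}$ is the midpoint of $\eps\circ z$ and $\eps'\circ z$, one of these two vectors is outside $\Kcal$. Thus $\eps\circ z\notin\Kcal$ for at least half of the elements of $T$, which gives (\ref{eqn:contraction}).
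\end{proof}

A bound on $H_s$ that holds for all column-symmetric matrices now yields (\ref{eqn:tradeoff}).

\begin{corollary} \label{coro:universal}
Let $A\in\R^{m\times N}$ be column-symmetric with $m<N$, and let $0\le\eta<1/8$. If $g$ is a convex PA function such that $(g,A)$ fails at each $x\in\Sigma_s$ with probability at most $\eta$, then
\[
   a_s(g) \, \ge \, \frac14\exp\Big((1-8\eta)\frac{sN}{2m}-\frac s2\Big).
\]
\end{corollary}

\begin{proof}
Let $R:=\ln(4a_s(g))$. Theorem~\ref{thm:lower} gives $\PP(H_s<R)\ge1-8\eta$. Fix $x\in\Sigma_s$ with entries in $\{0,\pm1\}$, and let $\Pi$ be the orthogonal projector onto $\ran A^T$. If $H(A,x)<R$, then by (\ref{eqn:phi}) some $y\in\ran A^T$ satisfies $y^Tx=s$ and $\|y\|_2^2\le s+2R$. Since $y^Tx=y^T\Pi x$, this forces $\|\Pi x\|_2^2\ge s^2/(s+2R)$.

On the other hand, $\EE\Pi$ commutes with all signed permutations and has trace at most $m$. It is thus a multiple of the identity, and $\EE\|\Pi x\|_2^2\le sm/N$. Markov's inequality gives $1-8\eta\le m(s+2R)/(sN)$, as required.
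\end{proof}

\begin{remark} \rm \label{remark:scope}
We comment on the scope of these bounds.
\begin{itemize}
 \item[(a)] They are unchanged by a polyhedral constraint $Cx\ge d$ whose feasible set has the origin in its interior, because $x$ can be taken in that interior and uniqueness is a local property. The nonnegative constraint is different, since on $\R^N_+$ the $\ell_1$-norm is a single linear piece.
 \item[(b)] Suppose $g$ is invariant under signed permutations, and $(g,A)$ recovers all of $\Sigma_s$ for one {\em fixed} matrix $A$ with $m<N$. Then so does $(g,AQ)$ for every signed permutation $Q$, and Corollary~\ref{coro:universal} applies with $\eta=0$.
 \item[(c)] The bounds concern max-formulations, and hence the size of the general uniqueness test of \cite{MousaviShen}. They do not apply to descriptions with auxiliary variables. The $\ell_1$-norm has such a description of size $O(N)$.
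\end{itemize}
\end{remark}

\subsection{A Matching Construction}

We now discard most pieces of the $\ell_1$-norm at random. The resulting norm depends only on $N$, $s$ and $R$, and its guarantee holds for every matrix.

\begin{theorem} \label{thm:upper}
For every $R>0$, there is a set $P\subseteq\{\pm1\}^N$ such that $g(x):=\max_{p\in P}p^Tx$ is a norm with the following properties:
\begin{itemize}
  \item[(i)] $a_s(g)\le10^4N^7e^R$ and $\ell(g)\le10^4N^7\,2^se^R$;
  \item[(ii)] for every matrix $A$ with $N$ columns and every $x\in\Sigma_s$ with $H(A,x)<R$, the pair $(g,A)$ recovers $x$, as well as every vector obtained from $x$ by setting some entries to zero.
\end{itemize}
\end{theorem}

\begin{proof}
Let $M:=\lceil2400N^7e^R\rceil$, and draw $2^sM$ independent uniform points from $\{\pm1\}^N$. For $|\Scal|=s$, $\sigma\in\{\pm1\}^s$ and $v\in\R^n$, consider
\[
   T(\Scal,\sigma,v) \, := \, \{p\in\{\pm1\}^N \mid p_\Scal=\sigma,\ \ p_{\Scal^c}^Tv\ge h_R(v)\}.
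\]
By Lemma~\ref{lem:Chernoff}(ii), this set has probability at least $2^{-s}e^{-R}/(1200N^5)$. The sample therefore misses it with probability at most $e^{-2N^2}$.

Halfspaces cut at most $2\sum_{i=0}^n\binom{K-1}{i}\le2K^n$ different subsets out of $K$ points in $\R^n$ \cite{Cover}. There are at most $3^N$ pairs $(\Scal,\sigma)$, so the number of distinct sets $T(\Scal,\sigma,v)$ is at most $3^N2^{n^2+1}\le2^{N^2+2}$. Since $N\ge2$, the probability that the sample misses one of them is less than $1/2$.

For fixed $(\Scal,\sigma)$, the number of sample points with $p_\Scal=\sigma$ is binomial with mean $M$. It exceeds $2M$ with probability at most $e^{-M/3}$, and $3^Ne^{-M/3}<1/2$. Hence some sample meets every $T(\Scal,\sigma,v)$ and has at most $2M$ points with $p_\Scal=\sigma$ for every $(\Scal,\sigma)$. Let $P$ consist of these points and their negatives. Then
\begin{equation} \label{eqn:sandwich}
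   \|y_\Scal\|_1+h_R(y_{\Scal^c}) \, \le \, g(y) \, \le \, \|y\|_1 \qquad \mbox{for all } y\in\R^N \mbox{ and } |\Scal|=s .
\end{equation}
Thus $g$ is a norm, and it equals the $\ell_1$-norm at vectors with at most $s$ nonzero entries. The pieces active at $x\in\Sigma_s$ with support $\Scal$ are those with $p_\Scal=\sgn(x_\Scal)$. There are at most $4M$ of them, and $|P|\le2^{s+1}M$. This proves (i).

For (ii), let $\sigma:=\sgn(x_\Scal)$, and let $x'$ be $x$ with some entries, possibly none, set to zero. Lemma~\ref{lem:duality} gives $\sigma\in\Kcal_R(A,\Scal)$. For $0\ne v\in\ker A$, it follows from (\ref{eqn:sandwich}) that
\[
  g(x'+v) \, \ge \, \sigma^Tx'_\Scal+\sigma^Tv_\Scal+h_R(v_{\Scal^c}) \, > \, \|x'\|_1 \, = \, g(x'). \qedhere
\]
\end{proof}

Together, the two theorems determine the optimal number of active pieces.

\begin{corollary} \label{coro:quantile}
Let $A\in\R^{m\times N}$ be column-symmetric with $m<N$, and put $R(\eta):=\inf\{R>0 \mid \PP(H_s\ge R)\le\eta\}$. Let $a^*(\eta)$ be the infimum of $a_s(g)$ over all convex PA functions $g$ such that $(g,A)$ fails at each $x\in\Sigma_s$ with probability at most $\eta$. Here $\inf\emptyset=+\infty$. Then, for $0\le\eta<1/8$,
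\[
   \tfrac14\,e^{R(8\eta)} \, \le \, a^*(\eta) \, \le \, 10^4N^7\,e^{R(\eta)} .
\]
\end{corollary}

\begin{proof}
For any admissible $g$, Theorem~\ref{thm:lower} gives $\PP(H_s\ge\ln(4a_s(g)))\le8\eta$, which is the first inequality. For the second, apply Theorem~\ref{thm:upper} with $R>R(\eta)$ and let $R$ decrease to $R(\eta)$.
\end{proof}

\subsection{Comparison with Related Results} \label{subsect:comparison}

The papers \cite{Gilbert, MousaviShen, VPF} study recovery for a given polyhedral function and do not optimize over the function. Traonmilin, Gribonval and Vaiter \cite{TGV} do optimize over convex regularizers. They prove that the $\ell_1$-norm is optimal for criteria based on the restricted isometry property, with no constraint on the size of the description. Trade-offs between the complexity of a convex program and the amount of data are studied for particular families of relaxations in \cite{CJ, CRPW}. The Figiel--Lindenstrauss--Milman inequality \cite{FLM} forces a centrally symmetric polytope with few vertices to have many facets, but the sublevel sets considered here need not be symmetric or have few vertices. We know of no earlier lower bound, beyond the dimension count, on the number of pieces of a general convex function that recovers sparse vectors.

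The link between random $\pm1$ polytopes and the bodies $\Bcal_R$ is due to Dyer, F\"uredi and McDiarmid \cite{DFM} and was developed in \cite{BaranyPor}. Theorem~\ref{thm:upper} applies their idea, through a standard net argument, to all faces of the cube of codimension $s$ at once. Inclusions up to a constant dilation are known for very general random polytopes \cite{GKKMR, LPRT}. A constant dilation would shift the thresholds of Section~\ref{sect:Gaussian}, which is why we use an exact inclusion. Counterparts of Lemma~\ref{lem:Chernoff}(ii) for log-concave measures and convex bodies appear in \cite{BrazitikosChasapis, Pafis}. The contributions here are the lower bound for arbitrary convex PA functions, which rests on Lemma~\ref{lem:tree}, and the identification of the certificate entropy as the exact exponent.

%-------------------------------------------------------------
\section{Applications to Gaussian Measurements} \label{sect:Gaussian}

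A Gaussian matrix is one with independent standard normal entries. In this section $s$ and $m$ depend on $N$, and limits are taken as $N\to\infty$.

\subsection{Sublinear Number of Measurements}

We first bound the certificate entropy for matrices with a restricted isometry property, using the standard block decomposition of compressed sensing \cite[Chapter 6]{FoucartRauhut}.

\begin{proposition} \label{prop:RIP}
Let $k\ge1$ be an integer and $\kappa\in(0,1)$, and suppose that $\beta:=\frac{1+\kappa}{1-\kappa}\sqrt{s/k}<1$. Let $A$ satisfy $(1-\kappa)\|y\|_2\le\|Ay\|_2\le(1+\kappa)\|y\|_2$ for all $y$ with at most $s+k$ nonzero entries. Then
\[
   H(A,x) \, \le \, \frac{1+\beta^2}{(1-\kappa)^2}\cdot\frac{s\|A\|_2^2}{2} \qquad \mbox{for all } \ x\in\Sigma_s .
\]
\end{proposition}

\begin{proof}
Let $\Scal$ be the support of $x$, let $\Gamma:=\sqrt s\,\|A\|_2/(1-\kappa)$, and let $0\ne v\in\ker A$. The isometry assumption gives $v_{\Scal^c}\ne0$. Take any decomposition $v_{\Scal^c}=a+b$. Split $\Scal^c$ into blocks $T_1,T_2,\ldots$ of size $k$, the last possibly smaller, in order of decreasing $|a_j|$. Then $\sum_{i\ge2}\|a_{T_i}\|_2\le\|a\|_1/\sqrt k$. Applying the lower isometry bound on $\Scal\cup T_1$ and the upper bound on the other blocks, we get
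\[
  \|A\|_2\|b\|_2 \, \ge \, \|A_{\bullet\Scal}v_\Scal+A_{\bullet\Scal^c}a\|_2 \, \ge \, (1-\kappa)\|v_\Scal\|_2-(1+\kappa)\|a\|_1/\sqrt k .
\]
Hence $\|v_\Scal\|_1\le\beta\|a\|_1+\Gamma\|b\|_2$. The infimum of the right side over all decompositions is the support function at $v_{\Scal^c}$ of the compact set $\{q \mid \|q\|_\infty\le\beta,\ \|q\|_2\le\Gamma\}$. By (\ref{eqn:phi}), this set lies in $\inter\Bcal_R$ for every $R>(1+\beta^2)\Gamma^2/2$. For such $R$ we obtain $\|v_\Scal\|_1<h_R(v_{\Scal^c})$, so $H(A,x)<R$ by Lemma~\ref{lem:duality}.
\end{proof}

\begin{theorem} \label{thm:sublinear}
Let $A\in\R^{m\times N}$ be Gaussian, where $s\ln(eN/s)=o(m)$, $m=o(N)$, and $m\ln N=o(sN)$.
\begin{itemize}
 \item[(i)] If convex PA functions $g_N$ satisfy $\sup_{x\in\Sigma_s}\PP((g_N,A)\mbox{ fails at }x)\to0$, then
 \[
   \ln\ell(g_N) \, \ge \, \ln a_s(g_N) \, \ge \, \big(\tfrac12-o(1)\big)\,sN/m .
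 \]
 \item[(ii)] There are polyhedral norms $g_N$ with $\ln\ell(g_N)\le(\frac12+o(1))\,sN/m$ such that, with probability tending to one, $(g_N,A)$ recovers all vectors with at most $s$ nonzero entries simultaneously.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) follows from Corollary~\ref{coro:universal}. For (ii), replace $A$ by $A/\sqrt m$, which does not change its null space. Choose $k$ with $k/s\to\infty$ and $(s+k)\ln(eN/s)=o(m)$. By the standard estimates for Gaussian matrices \cite[Theorems 9.26 and 9.27]{FoucartRauhut}, there is a sequence $\kappa\to0$ such that, with probability tending to one, the isometry assumption of Proposition~\ref{prop:RIP} holds and $\|A\|_2\le\sqrt{N/m}+2$. On this event, $H(A,x)<R$ for all $x\in\Sigma_s$, with a deterministic $R=(\frac12+o(1))sN/m$. Now apply Theorem~\ref{thm:upper}, and note that $s$ and $\ln N$ are both $o(sN/m)$.
\end{proof}

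\subsection{Proportional Number of Measurements}

Let $Z$ be a standard normal variable. For $\rho\in(0,1)$ and $r>0$, define
\begin{equation} \label{eqn:psi}
  \psi(\rho,r) \, := \, \inf\Big\{\rho(1+\tau^2)+(1-\rho)\,\EE\big(Z-\tau q(Z)\big)^2 \ \Big| \ \tau\ge0,\ \ \EE\,\phi(q(Z))\le r\Big\},
\end{equation}
where $q$ ranges over measurable functions from $\R$ to $[-1,1]$. The choice $\tau=0$ shows that $\rho\le\psi(\rho,r)\le1$ and that we may restrict to $\tau\le\rho^{-1/2}$. For bounded $\tau$, the objective is uniformly Lipschitz in $\rho$. Moreover, replacing $q$ by $tq$ with $0<t<1$ multiplies $\EE\phi(q(Z))$ by at most $t$ and changes the objective by $O(1-t)$. Hence $\psi$ is continuous on $(0,1)\times(0,\infty)$.

We use two results of Amelunxen, Lotz, McCoy and Tropp \cite[Proposition 2.4, Theorems I and II]{ALMT}. The statistical dimension of a closed convex cone $\Ccal\subseteq\R^N$ is $\sdim\Ccal=N-\EE\dist^2(G,\Ccal)$, where $G$ is a standard normal vector. Let $A\in\R^{m\times N}$ be Gaussian with $m<N$, let $\eta\in(0,1)$, and put $t_\eta:=\sqrt{8N\ln(4/\eta)}$.
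\begin{itemize}
 \item[(F1)] The probability that $\Ccal\cap\ran A^T\ne\{0\}$ is at most $\eta$ if $m+\sdim\Ccal\le N-t_\eta$, and at least $1-\eta$ if $m+\sdim\Ccal\ge N+t_\eta$.
 \item[(F2)] Let $d$ be the statistical dimension of the descent cone of a convex function $g$ at $x$. The probability that $(g,A)$ recovers $x$ is at most $\eta$ if $m\le d-t_\eta$, and at least $1-\eta$ if $m\ge d+t_\eta$.
\end{itemize}

\begin{lemma} \label{lem:Gaussian}
Let $A\in\R^{m\times N}$ be Gaussian, $|\Scal|=s$, and $z\in\R^s$. Suppose $s/N\to\rho\in(0,1)$, $m/N\to\delta\in(0,1)$, $R/n\to r>0$, and $\|z\|_2^2/s\to1$. Then $\PP(z\in\Kcal_R(A,\Scal))$ tends to $1$ if $\delta>\psi(\rho,r)$, and to $0$ if $\delta<\psi(\rho,r)$.
\end{lemma}

\begin{proof}
Consider the closed convex cone $\Ccal:=\{\tau\cdot(z,q) \mid \tau\ge0,\ q\in\Bcal_R\}$, and let $\Delta:=\EE\dist^2(G,\Ccal)$. We claim that $\Delta/N\to\psi(\rho,r)$.

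For the upper bound, fix $\tau\ge0$ and a function $q$ with $\EE\phi(q(Z))<r$. By the law of large numbers, the vector $(q(G_j))_{j\in\Scal^c}$ lies in $\Bcal_R$ with probability tending to one. The complementary event contributes $o(N)$ to $\Delta$, since $\dist(G,\Ccal)\le\|G\|_2$ and $\EE\|G\|_2^4=O(N^2)$. Therefore
\[
   \Delta \, \le \, s+\tau^2\|z\|_2^2+n\,\EE(Z-\tau q(Z))^2+o(N).
\]
The continuity of $\psi$ gives $\limsup\Delta/N\le\psi(\rho,r)$.

For the lower bound, write the projection of $G$ onto $\Ccal$ as $T\cdot(z,Q)$ with $T\ge0$ and $Q\in\Bcal_R$, where $Q:=0$ if $T=0$. Projection is nonexpansive, so $T$ is a $\|z\|_2^{-1}$-Lipschitz function of $G$. By the Gaussian Poincar\'e inequality, its variance is at most $\|z\|_2^{-2}$. Put $\tau:=\EE T$. Since $\|(z,Q)\|_2^2\le\|z\|_2^2+n$, the triangle inequality gives
\[
   \big(\EE\|G-\tau\cdot(z,Q)\|_2^2\big)^{1/2} \, \le \, \sqrt\Delta+O(1).
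\]
Let $J$ be uniform on $\Scal^c$ and independent of $G$. Then $Z:=G_J$ is standard normal, and we set $q(Z):=\EE[Q_J\mid Z]$. Jensen's inequality gives both $\EE\phi(q(Z))\le R/n$ and
\[
  \EE\|G-\tau\cdot(z,Q)\|_2^2 \, \ge \, s+\tau^2\|z\|_2^2+n\,\EE(Z-\tau q(Z))^2 \, \ge \, \min\Big(1,\frac{\|z\|_2^2}{s}\Big)\,N\,\psi\Big(\frac sN,\frac Rn\Big).
\]
This proves the claim.

If $\delta<\psi(\rho,r)$, then (F1) shows that $\Ccal\cap\ran A^T=\{0\}$ with probability tending to one. In that case $z\notin\Kcal_R(A,\Scal)$ by Lemma~\ref{lem:duality}. If $\delta>\psi(\rho,r)$, apply the claim and (F1) with $(1+1/N)z$ in place of $z$. With probability tending to one, $\ran A^T$ then contains a vector $(z,q/(1+1/N))$ with $q\in\Bcal_R$, and its second block lies in $\inter\Bcal_R$. Since $\delta>\rho$, the matrix $A_{\bullet\Scal}$ almost surely has full column rank for large $N$. Lemma~\ref{lem:duality} completes the proof.
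\end{proof}

The following theorem shows that $\psi$ is the optimal threshold under a budget on either the active pieces or the total number of pieces.

\begin{theorem} \label{thm:proportional}
Let $A\in\R^{m\times N}$ be Gaussian, where $s/N\to\rho\in(0,1)$ and $m/N\to\delta\in(0,1)$. For $r>0$, consider the two conditions
\begin{equation} \label{eqn:budget}
    a_s(g_N)\le e^{r(N-s)}, \qquad\qquad \ell(g_N)\le2^se^{r(N-s)} .
\end{equation}
\begin{itemize}
  \item[(i)] If $\delta>\psi(\rho,r)$, there are polyhedral norms $g_N$ that satisfy both conditions for large $N$ and for which $\inf_{x\in\Sigma_s}\PP((g_N,A)\mbox{ recovers }x)\to1$.
  \item[(ii)] If $\delta<\psi(\rho,r)$ and each $g_N$ is a convex PA function that satisfies at least one of the conditions, then $\inf_{x\in\Sigma_s}\PP((g_N,A)\mbox{ recovers }x)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take the norm of Theorem~\ref{thm:upper} with $R:=rn-\ln(10^4N^7)$. Lemmas~\ref{lem:duality} and \ref{lem:Gaussian} give $\PP(H_s<R)\to1$.

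(ii) We may assume that $|\Vcal(x)|\ge2$ on $\Sigma_s$, since otherwise some vector is never recovered. By Lemma~\ref{lem:tree}(ii), at least $2^s/(s+1)$ vectors with disjoint vertex sets satisfy (\ref{eqn:box}) with $\|z\|_1\ge s-1$. Under either condition in (\ref{eqn:budget}), one of them, say $x_N$, has $|\Vcal(x_N)|\le(s+1)e^{rn}$. Put $R:=rn+\ln(4(s+1))$. Since $\|z\|_2\ge(s-1)/\sqrt s$, we can shrink $z$ to a vector $\tilde z$ of length exactly $(s-1)/\sqrt s$. Any symmetric convex set that contains $z$ also contains $\tilde z$.

Choose $\delta'$ with $\delta<\delta'<\psi(\rho,r)$, and let $A'$ be Gaussian with $m':=\lfloor\delta'N\rfloor$ rows. Lemma~\ref{lem:Gaussian}, applied to $\tilde z$, shows that $\PP(z\notin\Kcal_R(A',\Scal))\to1$. By Lemma~\ref{lem:flip}, $(g_N,A')$ fails at $x_N$ with probability at least $1/4-o(1)$. Hence (F2) with $\eta=1/8$ shows that the descent cone of $g_N$ at $x_N$ has statistical dimension $d\ge m'-O(\sqrt N)$. Thus $d-m\ge(\delta'-\delta-o(1))N$. Applying (F2) to $A$, with $\eta$ arbitrarily small, proves (ii).
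\end{proof}

We finally compare $\psi$ with the weak Donoho--Tanner threshold of basis pursuit, which is \cite[Section 4.3]{ALMT}
\[
   \psi_1(\rho) \, := \, \min_{\tau\ge0}F(\tau), \qquad F(\tau) \, := \, \rho(1+\tau^2)+(1-\rho)\,\EE(|Z|-\tau)_+^2 .
\]
The minimizer $\tau_\rho>0$ is the solution of $\rho\tau=(1-\rho)\EE(|Z|-\tau)_+$.

\begin{corollary} \label{coro:DT}
Let $r_1(\rho):=\EE\,\phi\big(\min(|Z|/\tau_\rho,1)\big)$, so that $0<r_1(\rho)<\ln2$. Then $\psi(\rho,r)=\psi_1(\rho)$ if $r\ge r_1(\rho)$, and $\psi(\rho,r)>\psi_1(\rho)$ if $0<r<r_1(\rho)$.
\end{corollary}

\begin{proof}
Let $c_\tau(Z)$ be the point of $[-\tau,\tau]$ nearest to $Z$. For $|y|\le\tau$, we have $(Z-y)^2\ge(|Z|-\tau)_+^2+(y-c_\tau(Z))^2$. Also $F(\tau)\ge\psi_1(\rho)+\rho(\tau-\tau_\rho)^2$ by strong convexity. Hence the objective in (\ref{eqn:psi}) is at least
\[
   \psi_1(\rho)+\rho(\tau-\tau_\rho)^2+(1-\rho)\,\EE\big(\tau q(Z)-c_\tau(Z)\big)^2 .
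\]
The objective equals $\psi_1(\rho)$ at $\tau=\tau_\rho$ and $q=q_\rho:=c_{\tau_\rho}/\tau_\rho$, and this pair is feasible when $r\ge r_1(\rho)$. Conversely, suppose $\psi(\rho,r)=\psi_1(\rho)$. Along a minimizing sequence, $\tau\to\tau_\rho$ and $q(Z)\to q_\rho(Z)$ in $L^2$. Since $\phi$ is bounded and continuous, it follows that $r_1(\rho)\le r$.
\end{proof}

\begin{example} \rm
The $\ell_1$-norm corresponds to $r=\ln2$ in (\ref{eqn:budget}). By Theorem~\ref{thm:proportional} and Corollary~\ref{coro:DT}, an exponentially small fraction of its pieces has the same threshold, and $r_1(\rho)$ is the least rate at which any convex PA function reaches that threshold. For $\rho=0.1$, numerical evaluation gives $\tau_\rho\approx1.14$, $\psi_1(\rho)\approx0.33$ and $r_1(\rho)\approx0.43\ln2$. The optimal number of active pieces is then about $2^{0.43(N-s)}$, in place of $2^{N-s}$. As $\rho\to0$, the equation for $\tau_\rho$ gives $\tau_\rho^2\sim2\ln(1/\rho)$, and (\ref{eqn:phi}) with dominated convergence gives
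\[
   r_1(\rho) \, \sim \, \frac1{2\tau_\rho^2} \, \sim \, \frac1{4\ln(1/\rho)}.
\]
\end{example}

%-------------------------------------------------------------
\section{Functions Designed Together with the Measurement Matrix} \label{sect:designed}

The preceding lower bounds require that $g$ be fixed before $A$ is drawn. We show that this requirement cannot be dropped from Corollary~\ref{coro:universal}, although a factor $2^s$ remains necessary. The construction composes a perfect hash family with a universal set, a standard device in derandomization \cite{NSS}.

\begin{theorem} \label{thm:designed}
The following hold:
\begin{itemize}
  \item[(i)] If $A\in\R^{m\times N}$ with $m<N$, $g$ is a convex PA function, and $(g,A)$ recovers all of $\Sigma_s$, then $\ell(g)\ge2^s(N-m+1)$.
  \item[(ii)] There exist a matrix $A$ with $O(s^3\ln N)$ rows and a polyhedral norm $g$ with $\ell(g)=O(2^sN s^2\ln^2N)$ such that $(g,A)$ recovers all vectors with at most $s$ nonzero entries.
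\end{itemize}
\end{theorem}

\begin{proof}
(i) Given at most $N-m$ linear functionals, all but one of them vanish at some $0\ne v\in\ker A$, and the last is nonpositive at $v$ or at $-v$. Hence (\ref{eqn:unique}) gives $|\Vcal(x)|\ge N-m+1\ge2$ for all $x\in\Sigma_s$. Lemma~\ref{lem:tree} provides $2^s$ disjoint sets $\Vcal(x)$.

(ii) Let $t:=s+1$. A random map $f:\{1,\ldots,N\}\to\{1,\ldots,t^2\}$ is injective on a given set of size $t$ with probability greater than $1/2$. By the union bound, there is a family of $\lceil t\log_2N\rceil$ maps such that each set of size $t$ is mapped injectively by one of them. A second union bound, over at most $(2t^2)^t$ patterns, gives $\lceil2^tt\ln(2t^2)\rceil$ vectors $b\in\{\pm1\}^{t^2}$ that display every sign pattern on every $t$ coordinates.

Let $P_0$ consist of all vectors $\pm(b_{f(1)},\ldots,b_{f(N)})^T$ formed from these two families. Then $P_0$ displays every sign pattern on every $t$ of the $N$ coordinates, and its span has dimension at most $t^2\lceil t\log_2N\rceil$. Let the rows of $A$ be a basis of this span. Let $P$ consist of the sign vectors that differ from an element of $P_0$ in at most one entry. The set $P$ is symmetric and spans $\R^N$, so $g(x):=\max_{p\in P}p^Tx$ is a norm. It has at most $(N+1)|P_0|$ pieces, which is of the stated order.

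Let $x$ be supported in a set $\Scal$ of size $s$, and let $0\ne v\in\ker A$. If $v$ were supported in $\Scal$, some $p\in P_0$ would have $p^Tv=\|v\|_1\ne0$, which is impossible. So $v_j\ne0$ for some $j\notin\Scal$. Choose $p\in P_0$ with $p^Tx=\|x\|_1$ and $p_j=-\sgn(v_j)$, and let $p'\in P$ be obtained by reversing $p_j$. Since $p^Tv=0$,
\[
   g(x+v) \, \ge \, (p')^T(x+v) \, = \, \|x\|_1+2|v_j| \, > \, g(x). \qedhere
\]
\end{proof}

\begin{example} \rm
Let $s=\lceil\ln N\rceil$. Theorem~\ref{thm:designed}(ii) gives recovery from $O(\ln^4N)$ measurements with polynomially many pieces. Now let the columns of the same matrix be randomly signed and permuted after the function has been chosen. By Corollary~\ref{coro:universal}, any convex PA function with failure probability at most $1/16$ at each vector of $\Sigma_s$ then needs $\exp(\Omega(N/\ln^3N))$ active pieces at one of them.
\end{example}

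%-------------------------------------------------------------
\section{Conclusions} \label{sect:conclusion}

For column-symmetric measurements and a function chosen in advance, the size of the max-formulation needed for unique sparse recovery is governed by the entropy of the $\ell_1$ dual certificate. For Gaussian matrices and proportional sparsity, the exponent in the count $2^{N-s}$ noted in \cite{MousaviShen} can be lowered by the factor $r_1(\rho)/\ln2$ without moving the recovery threshold, and no convex PA function lowers it further. We have not determined the least number of pieces when the matrix is Gaussian and the function may depend on its realization. The exact threshold for simultaneous recovery of all sparse vectors in the proportional regime, under a budget of pieces, is also left open.

%-------------------------------------------------------------
\end{document}
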